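# A SHORT CONVERGENCE PROOF FOR THE MODIFIED ASSOR-LIKE METHOD FOR SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Li and Ma gave convergence conditions for the modified accelerated symmetric SOR-like (MASSOR) method, applied to saddle point systems with a symmetric positive definite leading block and a constraint block of full column rank. We prove their theorem in full without computing the iteration matrix or any of its eigenvalues. Their conditions say that one symmetric block matrix is positive definite, and the quadratic form of this matrix telescopes along the iteration. For admissible parameters, the same identity shows that the conditions are necessary.

**Keywords** Saddle point problem, MASSOR method, energy identity, convergence analysis.

**MSC(2010)** 65F10, 65F50.

## 1. Introduction

We are concerned with the saddle point problem

$$\mathscr{A}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}A&B\\-B^{\mathrm T}&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}p\\-q\end{pmatrix}. \tag{1.1}$$

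Throughout, $A\in\mathbb R^{m\times m}$ is symmetric positive definite (SPD) and $B\in\mathbb R^{m\times n}$ has rank $n$, with $1\le n\le m$. The Schur complement $S=B^{\mathrm T}A^{-1}B$ is then SPD, and (1.1) has a unique solution. Mixed finite elements, incompressible flow and constrained optimization all lead to such systems; see [3].

Golub, Wu and Yuan [8] introduced the SOR-like method for (1.1), in which a nonsingular symmetric matrix $Q$ takes the place of $S$. Bai, Parlett and Wang [1] gave each block its own relaxation parameter and obtained the generalized SOR (GSOR) method. Symmetric variants were studied by Darvishi and Hessari [7], Wang and Huang [14], and Li and Ma [11], among others.

Later, Li and Ma [12] proposed the three-parameter MASSOR method. Their main result is the convergence theorem [12, Theorem 3.2]. Its proof derives a functional equation between the eigenvalues of the iteration matrix and those of $Q^{-1}S$, handles an exceptional eigenvalue by a lemma quoted from [11], and applies Young's criterion [15] for the roots of a quadratic. The shortest alternative known to us is to regroup the half-steps into a GSOR iteration and quote the convergence theorem of [1]. That theorem, however, also rests on a functional equation and the root criterion.

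Here we keep the regrouping and replace the whole spectral analysis of the iteration by a telescoping sum. The regrouped method comes from a splitting $\mathscr A=M-N$ in which $M+N$ is symmetric, and the hypotheses of Li and Ma say exactly that $M+N$ is positive definite. The only outside fact needed is the Schur complement test for positive definiteness.

The ingredients have earlier sources. Chen and Wu [6, Section 2.3] use the same kind of regrouping for symmetrized Uzawa methods. Energy identities for two-level schemes are classical; see Samarskii [13]. For nonsymmetric systems, related ideas underlie the triangular skew-symmetric methods of Krukier [10] and the shift-splitting methods of [2, 4]. Quadratic forms containing the symmetrized coupling block are used by He and Yuan [9] and by Chen and Wei [5]. Our contribution is the observation that one such form captures the entire convergence region of the MASSOR method, and the proof that results.

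Section 2 recalls the method and derives the splitting. Section 3 proves the theorem and its converse. Section 4 gives a small example, and Section 5 concludes.

## 2. The MASSOR method and its splitting

Let $Q\in\mathbb R^{n\times n}$ be nonsingular and symmetric. As in [12, Theorem 3.2], the real parameters $\alpha,\beta,\omega$ are always assumed to be *admissible*, meaning that

$$\alpha\,\omega\,(2-\omega)\,\Delta\neq0,\qquad \Delta:=(1-\omega)(\alpha+\omega)(1-\beta\omega)(1-\omega+\beta\omega). \tag{2.1}$$

The following is iteration (2.6) of [12], with the updates of $x$ written in residual form.

**The MASSOR method.** Starting from $x^{(0)}\in\mathbb R^m$ and $y^{(0)}\in\mathbb R^n$, set, for $k=0,1,2,\dots$,

$$\begin{cases}
x^{(k+\frac12)}=x^{(k)}-\frac{\omega}{\alpha+\omega}A^{-1}\big(Ax^{(k)}+By^{(k)}-p\big),\\[2pt]
y^{(k+\frac12)}=y^{(k)}+\frac{\omega}{1-\beta\omega}Q^{-1}\big(B^{\mathrm T}x^{(k+\frac12)}-q\big),\\[2pt]
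y^{(k+1)}=y^{(k+\frac12)}+\frac{\omega}{1-\omega+\beta\omega}Q^{-1}\big(B^{\mathrm T}x^{(k+\frac12)}-q\big),\\[2pt]
x^{(k+1)}=x^{(k+\frac12)}-\frac{\omega}{\alpha(1-\omega)}A^{-1}\big(Ax^{(k+\frac12)}+By^{(k+1)}-p\big).
\end{cases} \tag{2.2}$$

The method is *convergent* if $(x^{(k)},y^{(k)})$ tends to the solution of (1.1) from every starting point. The solution is fixed by each line of (2.2). Subtracting it, we assume from now on that $p=0$ and $q=0$.

Define

$$\sigma=\frac{\omega(2-\omega)}{(1-\omega)(\alpha+\omega)},\qquad \tau=\frac{\omega(2-\omega)}{(1-\beta\omega)(1-\omega+\beta\omega)},\qquad \gamma=\frac2\sigma-1,$$

and write $z_k=x^{(k+\frac12)}$, $y_k=y^{(k)}$ and $v_k=(z_k^{\mathrm T},y_k^{\mathrm T})^{\mathrm T}$. Since $\alpha\ne0$, the first line of (2.2) makes $v_k$ a fixed invertible linear function of $(x^{(k)},y^{(k)})$. Convergence therefore means that $v_k\to0$ for every $v_0$.

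The coefficients in the two updates of $y$ add up to $\tau$. The two updates of $x$ leading from $z_k$ to $z_{k+1}$ multiply the residual $Ax+By_{k+1}$ by

$$\Big(1-\frac{\omega}{\alpha(1-\omega)}\Big)\Big(1-\frac{\omega}{\alpha+\omega}\Big)=\frac{\alpha-\alpha\omega-\omega}{(1-\omega)(\alpha+\omega)}=1-\sigma. \tag{2.3}$$

Hence

$$y_{k+1}=y_k+\tau Q^{-1}B^{\mathrm T}z_k,\qquad Az_{k+1}+By_{k+1}=(1-\sigma)(Az_k+By_{k+1}).$$

In matrix form,

$$Mv_{k+1}=Nv_k,\qquad M=\begin{pmatrix}\sigma^{-1}A&B\\0&\tau^{-1}Q\end{pmatrix},\quad N=\begin{pmatrix}(\sigma^{-1}-1)A&0\\B^{\mathrm T}&\tau^{-1}Q\end{pmatrix}. \tag{2.4}$$

Here $M-N=\mathscr A$, while the sum

$$K:=M+N=\begin{pmatrix}\gamma A&B\\B^{\mathrm T}&2\tau^{-1}Q\end{pmatrix}$$

is symmetric.

## 3. Convergence of the MASSOR method

We begin with two lemmas.

**Lemma 3.1.** *The eigenvalues $\mu$ of $Q^{-1}S$ are real and nonzero, and $K$ is positive definite if and only if*

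$$0<\tau\mu<2\gamma\quad\text{for every }\mu. \tag{3.1}$$

**Proof.** The symmetric matrix $S^{-1/2}QS^{-1/2}$ is similar to $(Q^{-1}S)^{-1}$, so its eigenvalues are the numbers $1/\mu$, and these are real. By the Schur complement test, $K$ is positive definite if and only if $\gamma>0$ and $2\tau^{-1}Q-\gamma^{-1}S$ is positive definite. Multiplying on both sides by $S^{-1/2}$ turns the latter condition into $2/(\tau\mu)>1/\gamma$ for every $\mu$. Together with $\gamma>0$, this is (3.1). □

**Lemma 3.2.** *If $K$ is positive definite, then $v_k\to0$.*

**Proof.** Put $s_k=v_k+v_{k+1}=(\xi_k^{\mathrm T},\eta_k^{\mathrm T})^{\mathrm T}$. By (2.4),

$$Ms_k=Kv_k,\qquad Ns_k=Kv_{k+1}. \tag{3.2}$$

Subtracting gives $\mathscr As_k=K(v_k-v_{k+1})$. Multiply by $s_k^{\mathrm T}$. The off-diagonal blocks of $\mathscr A$ cancel and $K$ is symmetric, so

$$\xi_k^{\mathrm T}A\xi_k=v_k^{\mathrm T}Kv_k-v_{k+1}^{\mathrm T}Kv_{k+1}. \tag{3.3}$$

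Summing, we get $\sum_k\xi_k^{\mathrm T}A\xi_k\le v_0^{\mathrm T}Kv_0$, whence $\xi_k\to0$. By (3.2) we also have $Ms_{k+1}=Ns_k$, whose first block row reads

$$B\eta_{k+1}=(\sigma^{-1}-1)A\xi_k-\sigma^{-1}A\xi_{k+1}\to0.$$

As $B$ has full column rank, $\eta_k\to0$. Thus $s_k\to0$, and $v_k=K^{-1}Ms_k\to0$. □

To obtain the theorem of Li and Ma, it remains only to rewrite its hypotheses in terms of $\sigma$, $\tau$ and $\gamma$.

**Theorem 3.1** ([12, Theorem 3.2]). *Let $A$ be SPD, $B$ of full column rank and $Q$ nonsingular symmetric, and let $\alpha,\beta,\omega$ satisfy (2.1). Denote by $\mu_{\min}$ and $\mu_{\max}$ the extreme eigenvalues of $Q^{-1}B^{\mathrm T}A^{-1}B$. Suppose that*

$$\begin{cases}\alpha>\frac{\omega^2}{2(1-\omega)}&\text{if }\omega\in(0,1)\cup(2,+\infty),\\[2pt] \alpha<\frac{\omega^2}{2(1-\omega)}&\text{if }\omega\in(-\infty,0)\cup(1,2),\end{cases} \tag{3.4}$$

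*and that one of the following holds:*

**(1)** $\mu_{\min}>0$, $\ \Delta>0\ $ *and* $\ \dfrac{\omega^2(2-\omega)^2\mu_{\max}}{\Delta}<2\Big(1+\dfrac{\alpha-\alpha\omega-\omega}{(1-\omega)(\alpha+\omega)}\Big)$;

**(2)** $\mu_{\max}<0$, $\ \Delta<0\ $ *and* $\ \dfrac{\omega^2(2-\omega)^2\mu_{\min}}{\Delta}<2\Big(1+\dfrac{\alpha-\alpha\omega-\omega}{(1-\omega)(\alpha+\omega)}\Big)$.

*Then the MASSOR method is convergent.*

**Proof.** Since

$$\gamma=\frac{2(1-\omega)}{\omega(2-\omega)}\Big(\alpha-\frac{\omega^2}{2(1-\omega)}\Big),$$

condition (3.4) says that $\gamma>0$. In particular, $\sigma=2/(1+\gamma)>0$. Next, $\omega^2(2-\omega)^2/\Delta=\sigma\tau$, and by (2.3) the right-hand side in (1) and (2) equals $2(2-\sigma)=2\sigma\gamma$. So "(1) or (2)" says that $0<\sigma\tau\mu<2\sigma\gamma$ for every $\mu$. Dividing by $\sigma$ gives (3.1), and Lemmas 3.1 and 3.2 complete the proof. □

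The same identity yields the converse.

**Corollary 3.1.** *Let $A$ be SPD, $B$ of full column rank and $Q$ nonsingular symmetric, and assume (2.1). The following are equivalent:*

**(a)** *the MASSOR method is convergent;*

**(b)** *$K$ is positive definite;*

**(c)** *(3.4) holds, together with (1) or (2).*

**Proof.** Condition (3.1) forces $\gamma>0$, so the proof of Theorem 3.1 shows that (c) is equivalent to (3.1), and hence to (b). Lemma 3.2 shows that (b) implies (a).

Assume (a). Identity (3.3) was derived without using the definiteness of $K$. Summing it gives $v_0^{\mathrm T}Kv_0=\sum_k\xi_k^{\mathrm T}A\xi_k\ge0$ for every $v_0$, so $K$ is positive semidefinite. If $Kv_0=0$, then $Nv_0=-Mv_0$. Since $M$ is nonsingular, $v_k=(-1)^kv_0$, and convergence forces $v_0=0$. This proves (b). □

**Remark 3.1.** The assumption in [12] that the eigenvalues $\mu$ are real holds automatically, by Lemma 3.1. The two cases of the theorem correspond to the two ways in which the block $2\tau^{-1}Q$ of $K$ can be positive definite. If $Q$ is indefinite, no admissible parameters give a convergent method.

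**Remark 3.2.** The inequalities (3.1) are the GSOR conditions of [1] for the parameters $\sigma$ and $\tau$. The necessity in Corollary 3.1 can also be extracted from the spectral analysis in [12]. Thus the convergence region is not new, but the proof above uses neither of these analyses.

## 4. An example

**Example 4.1.** Let $m=n=1$, $A=B=1$, $\omega=\frac12$ and $\alpha=1$, so that $\sigma=\gamma=1$. The choice $\beta=0$, $Q=\frac32$ falls under case (1) of Theorem 3.1, and the choice $\beta=3$, $Q=-\frac34$ falls under case (2). Both give $\tau^{-1}Q=1$, and hence the same matrix

$$K=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$

From $x^{(0)}=\frac32$ and $y^{(0)}=0$, iteration (2.2) produces $v_0=(1,0)^{\mathrm T}$, $v_1=(-1,1)^{\mathrm T}$ and $v_2=0$. The values of $v_k^{\mathrm T}Kv_k$ are $1,1,0$, while $\xi_0=0$ and $\xi_1=-1$, in agreement with (3.3). The quadratic form can therefore stay constant for a step, which is why the proof of Lemma 3.2 uses two consecutive vectors $s_k$.

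## 5. Conclusions

For problem (1.1), with $Q$ nonsingular symmetric and admissible parameters, the MASSOR method converges exactly when the symmetric matrix $K=M+N$ is positive definite. The theorem of Li and Ma follows from one Schur complement and the telescoping identity (3.3). The argument does not address the convergence rate or the optimal parameters, for which spectral analysis remains the natural tool.
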